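# Homotopy Groups, Filling Functions and Convergence Rates for Regularization with Metric Double Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a function from the $N$-cube into a compact connected Lipschitz neighborhood retract $K$, for instance a closed manifold, can be approximated by $\lambda$-Lipschitz functions into $K$. The function has smoothness $a/p\le1$ in $L^p$, where $1<a<N$ is not an integer, and $j=\lfloor a\rfloor$. For bounded real functions the $p$-th power of the error is $O(\lambda^{-a})$. We prove that it is $O(\lambda^{-j})$ for every such $K$, and that this is the exact worst-case order if and only if $\pi_j(K)\ne0$. An exponent larger than $j$ holds if and only if Lipschitz $j$-spheres in $K$ have fillings with polynomially bounded Lipschitz constant. Almost linear fillings give every exponent below $a$. This determines the exponent for all compact symmetric spaces. The same results hold for Lipschitz truncation in $W^{1,a}$. For denoising with a metric double integral of order $s<1$, with $sp>a$, we derive convergence rates. If $\pi_j(K)\neq0$, their exponent drops from $a$ to $j$ exactly at $sp=j+1$.

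## 1. Introduction

Images with values in a nonlinear set often contain topological defects:

- *Phase images*, such as InSAR data, take values in $\mathbb S^1$ and wind around isolated points.
- *Direction fields* in space take values in $\mathbb S^2$ and may have singularities like $x/|x|$.
- *Orientation fields* take values in $SO(3)$ and may be singular along curves.

Ciak, Melching and Scherzer [CMS] proposed to reconstruct functions $w^\dagger:\Omega\to K$ with the help of metric double integrals. For denoising, the fractional version of their functional is

$$\mathcal F^{v^\delta}_\alpha(w)=[\![w,v^\delta]\!]^p+\alpha\mathcal R(w).\tag{1.1}$$

Here

- $[\![w,v]\!]^p=\int_\Omega d^p(w(x),v(x))\,dx$ is the fidelity term, with $d$ a metric on $K$;
- $\displaystyle\mathcal R(w)=\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{N+sp}}\rho^l(x-y)\,d(x,y)$ is the regularizer, with a mollifier $\rho$ and $l\in\{0,1\}$;
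- $v^\delta$ are the data, with $[\![v^\delta,w^\dagger]\!]\le\delta$, and $\alpha>0$ is the regularization parameter.

They proved existence, stability and convergence of minimizers, without rates. A rate requires a quantitative approximation theorem for $K$-valued functions, and defects make this a question of topology.

**Rates for intensity data.** Let $v$ be a bounded real function with smoothness $a/p$ in $L^p$. Convolution gives a $\lambda$-Lipschitz $w$ with $\|w-v\|_p^p\le C\lambda^{-a}$. Inequalities of this Jackson type underlie rates for Tikhonov regularization, including the oversmoothing case $\mathcal R(w^\dagger)=\infty$ [Nat, HM].

**Approximation of functions with values in a set of vectors.** For continuous Sobolev maps, approximation is a local matter and the linear rates persist; see [GHS]. For $a<N$ the known theory concerns mainly density. Let $j=\lfloor a\rfloor$. Smooth maps from a cube into a closed manifold $K$ are dense in $W^{1,a}$ if and only if $\pi_j(K)=0$ [Bet1, HL], and the same holds in $W^{a/p,p}$ [BM].

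Hajłasz [Haj] combined Lipschitz truncation with an almost retraction onto $K$; see also [BPV]. His method needs at least the homotopy groups below degree $j$ to vanish. Without this, even weak approximation can fail at integer exponents [Bet2, DVS]. We know of no earlier rate that holds for arbitrary targets.

**Contents and results.** We assume that $1<a<N$ is not an integer, that $a\le p$, and that $K$ is a compact connected Lipschitz neighborhood retract.

1. The worst-case error of $\lambda$-Lipschitz approximation is $O(\lambda^{-j})$. It has exactly this order if and only if $\pi_j(K)\neq0$ (Theorem 4.3).
2. The best exponent exceeds $j$ by an amount comparable to $1/\beta$. Here $\beta\in[1,\infty]$ is the growth exponent of Lipschitz fillings of $j$-spheres, a quantity from Gromov's quantitative homotopy theory [Gro2]. If $\beta=1$, the best exponent is $a$ (Theorem 4.3).
3. The same holds for Lipschitz truncation of $W^{1,a}$ maps (Corollary 4.4).
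4. For $sp>a$, minimizers of (1.1) satisfy $[\![w^\delta_\alpha,w^\dagger]\!]^p\le C(\delta^p+\alpha^{j/(sp)})$. This is sharp if $sp\ge j+1$ and $\pi_j(K)\ne0$. If $sp<j+1$, then $j$ can be replaced by any number below $a$ (Theorem 4.6).

Section 3 contains the main construction, Section 5 lists what remains open, and Section 6 computes the exponent in examples.

## 2. Setting

**Assumption 2.1.** Throughout the paper:

- $\Omega=(0,1)^N$, $a\in(1,N)$ is not an integer, $j=\lfloor a\rfloor$, $a\le p<\infty$, and $A>0$.
- $K\subset\mathbb R^M$ is compact, connected and not a point. There are $\iota>0$ and a Lipschitz retraction $\Pi:\{\operatorname{dist}(\cdot,K)\le\iota\}\to K$.
- $d$ is a metric on $K$ with $|y-y'|\le d(y,y')\le C|y-y'|$.
- Whenever $\mathcal R$ or $b$ occurs, $0<s<1$ and $b:=sp>a$. The fixed mollifier $\rho\in C_c^\infty(\mathbb R^N)$ is radially decreasing, with $\rho(0)>0$.

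Constants $c,C>0$ may depend on these data and on auxiliary exponents. They never depend on the function being approximated, or on $\lambda,\alpha,\delta$. Balls are denoted by $\mathbb B(x,r)$.

**Definition 2.2.** Let $\mathcal A$ be the set of measurable $v:\Omega\to K$ with

$$\mathcal N(v):=\sup_{t>0}\ t^{-N-a}\int_{\{x,y\in\Omega,\ |x-y|<t\}}d^p(v(x),v(y))\,d(x,y)\le A .$$

The *approximation error* and the *approximation exponent* are

$$\mathcal E(\lambda)=\sup_{v\in\mathcal A}\ \inf_{w:\Omega\to K,\ \operatorname{Lip}w\le\lambda}[\![w,v]\!]^p,\qquad\gamma=\sup\{\theta:\mathcal E(\lambda)=O(\lambda^{-\theta})\}.$$

**Remark 2.3.** For $a<p$, finiteness of $\mathcal N$ defines the Nikol'skii class $B^{a/p}_{p,\infty}$, which contains $W^{a/p,p}$. For $a=p$ it defines $W^{1,p}$ [BBM2]. Since $K$ is bounded and $a\le p$,

$$\mathcal N(v)\le C\int_\Omega|\nabla v|^a\qquad\text{for }v\in W^{1,a}(\Omega,K).\tag{2.1}$$

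We extend $v\in\mathcal A$ by even reflections to a $2$-periodic Borel function $\mathbb R^N\to K$. Comparing $v(x)$ and $v(x+y)$ with the values on $\mathbb B(x,|y|)$ gives

$$\int_{[0,2]^N}|v(x+y)-v(x)|^p\,dx\le C|y|^a\qquad(y\in\mathbb R^N).\tag{2.2}$$

Hence the mollification $u$ of $v$ at scale $1/\lambda\le 1$ satisfies $\|\nabla u\|_p^p\le C\lambda^{p-a}$ and

$$\operatorname{Lip}u\le C\lambda,\qquad\|u-v\|_p^p\le C\lambda^{-a},\qquad|u|^p_{W^{s,p}}\le C\lambda^{b-a}.\tag{2.3}$$

For the last bound, split the double integral at $|x-y|=1/\lambda$.

**Definition 2.4.** Let $\operatorname{Fill}(L)\in[0,\infty]$ be the least $\Lambda$ such that every $L$-Lipschitz map $\mathbb S^j\to K$ has a $\Lambda$-Lipschitz extension from the closed unit ball into $K$. The *filling exponent* is

$$\beta=\inf\{\beta'\ge1:\operatorname{Fill}(L)=O(L^{\beta'})\text{ as }L\to\infty\}\in[1,\infty].$$

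The function $\operatorname{Fill}$ is finite everywhere if and only if $\pi_j(K)=0$. Indeed, mollification followed by $\Pi$ makes maps and homotopies Lipschitz. By the Arzelà–Ascoli theorem, finitely many $L$-Lipschitz maps are $\iota$-dense among all of them. Finally, two $\iota$-close maps are joined by the projected linear homotopy.

The next two lemmas show that it suffices to construct approximations with small jumps and with a fixed accuracy.

**Lemma 2.5.** *Let $X\subset\mathbb R^N$, let $\sigma:X\to(0,\infty)$ be bounded, and let $\varepsilon'\le\iota/2$. Suppose $f:X\to K$ satisfies $|f(x)-f(y)|\le\varepsilon'$ whenever $|x-y|<\sigma(x)$. Then there is $\tilde f:X\to K$ with*

$$|\tilde f-f|\le 2\operatorname{Lip}(\Pi)\,\varepsilon',\qquad|\tilde f(x)-\tilde f(y)|\le C|x-y|/\sigma(x).$$

*Proof.* Replace $\sigma$ by its $1$-Lipschitz majorant $x\mapsto\sup_y(\sigma(y)-|x-y|)$. The hypothesis then holds with $2\varepsilon'$. Choose a maximal disjoint family of balls $\mathbb B(x_i,\sigma(x_i)/20)$ with $x_i\in X$. The balls of radius $\sigma(x_i)/8$ cover $X$. Those of radius $\sigma(x_i)/4$ have bounded overlap and carry a partition of unity $(\psi_i)$ on $X$ with $\operatorname{Lip}\psi_i\le C/\sigma(x_i)$. Take $\tilde f=\Pi(\sum_i\psi_if(x_i))$. For $|x-y|\ge\sigma(x)/4$ the second estimate follows from the boundedness of $K$. $\square$

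**Lemma 2.6.** *Let $v\in\mathcal A$ and $\lambda\ge1$. Let $w_1:\Omega\to K$ and $\kappa:\Omega\to(0,1]$ be measurable, with $|w_1(x)-w_1(y)|\le\lambda|x-y|/\kappa(x)$ for $x,y$ outside a null set. Put $e=\lambda^{-a}+|\{|w_1-v|>\iota/2\}|$. Then there is $w:\Omega\to K$ with*

$$[\![w,v]\!]^p\le Ce,\qquad\mathcal R(w)\le C\lambda^b\Big(e+\int_{\{\kappa<1\}}\kappa^{-b}\Big).$$

*If $\kappa\equiv1$, then $w$ is $C\lambda$-Lipschitz.*

*Proof.* Let $T$ be the nearest point projection of $\mathbb R^M$ onto the closed ball of radius $\iota$ about $0$. With $u$ from (2.3), set

$$w=\Pi\big(w_1+T(u-w_1)\big).\tag{2.4}$$

The set $Y=\{|u-w_1|>\iota\}$ has measure at most $Ce$, and $w=\Pi(u)$ outside $Y$. Since $v=\Pi(v)$, the first estimate follows. Moreover,

$$|w(x)-w(y)|\le C\min\{1,\lambda|x-y|/\kappa(x)\}.$$

So pairs with a point in $Y$ contribute at most $C\int_Y(\lambda/\kappa)^b$ to $\mathcal R(w)$. The other pairs contribute at most $C|u|^p_{W^{s,p}}$. $\square$

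## 3. Existence of Lipschitz Approximations

Since $a>j$, a function $v\in\mathcal A$ is continuous on the $j$-dimensional faces of generic grids. We first reparametrize these faces to spread the oscillation of $v$ evenly. We then join a base point to each $x$ by a path through finer and finer $j$-skeleta. These paths depend continuously on $x$ outside sets of codimension $j$. Near those sets we stop the path early, and this costs volume $\lambda^{-j}$.

In this section distances in the domain refer to the maximum norm, and $tQ$ is the cube $Q$ dilated by $t$ about its center. Fix $q\in(j,a)$ and then an odd integer $B\ge9$ with

$$64B\le B^{a/q}.\tag{3.1}$$

A small $\varepsilon>0$ is chosen last. Constants $C_*$ do not depend on $\varepsilon$, whereas $c$ and $C$ may.

### 3.1. Grids

For $m\ge0$ let $r_m=B^{1-m}$. The closed cells of the cubical grid with vertex set $r_m\mathbb Z^N$ are the *faces of level $m$*. The union of those of dimension at most $k$ is $X^k_m$. The following property is checked coordinate by coordinate.

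> **(P)** Let $y\in F$ and $y'\in F'$ for faces $F,F'$ of level $m$, with $|y-y'|<r_m$. Then some $y''\in F\cap F'$ is within distance $|y-y'|$ of both $y$ and $y'$.

Let $z$ be uniformly distributed in $[0,2]^N$, and put $v^z=v(\cdot+z)$. We approximate $v^z$ on $U=[-2,2]^N\supset\Omega-z$.

We use Kolmogorov's chaining argument. Let $F$ have level $m$ and dimension at most $j$. For $i\ge m$, let $\Delta_i$ be the largest increment of $v^z$ between the endpoints of a level $i$ edge in $F$. By (2.2),

$$\mathbb E\Delta_i^p\le C(r_m/r_i)^jr_i^a,\qquad\text{so}\qquad\Big\|\sum_{i\ge m}\Delta_i\Big\|_{L^p(dz)}\le Cr_m^{a/p}.$$

Thus, almost surely, $v^z$ is uniformly continuous on the set of vertices of all levels in $F$, for each such $F$. Let $\bar v:F\to K$ be the continuous extension. These extensions agree on intersections, and

$$\mathbb E(\operatorname{osc}_F\bar v)^p\le Cr_m^a.\tag{3.2}$$

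Call $F$ *good* if $\operatorname{osc}_F\bar v\le\varepsilon$, and *bad* otherwise. Vertices are good, and so is every face contained in a good face. Inside a given $F$, all faces of sufficiently high level are good.

### 3.2. Reparametrization of the faces

The idea of enlarging the top-dimensional pieces and compressing the rest into the lower skeleton appears in the self-maps of [BGM, Section 1.3]. The size recursion below is also inspired by recursive graph layouts [Lei]. A map is *face-preserving* if it sends each face into itself.

**Lemma 3.1.** *Let $1\le k\le N$, and divide $F=[0,1]^k$ into $B^k$ equal cubes $F_i$. Let $S_i>0$ and $\Sigma=(\sum_iS_i^k)^{1/k}$. Every face-preserving Lipschitz map $\psi:\partial F\to\partial F$ has an extension $\Psi:F\to F$, with $\operatorname{Lip}\Psi\le C(N,B)(1+\operatorname{Lip}\psi)$, for which the following holds. There are cubes $J_i$ of side $\ell_i\ge\frac1{32}\max\{S_i/\Sigma,1/B\}$, with $2J_i\subset F$, such that*

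1. *$\Psi$ maps $2J_i$ into $F_i$ with Lipschitz constant at most $1/(B\ell_i)$;*
2. *$\Psi$ maps $F\setminus\bigcup_iJ_i$ into $\bigcup_i\partial F_i$.*

*Proof.* Put $\nu_i=\max\{S_i/\Sigma,1/B\}$, so that $\sum\nu_i^k\le2$. Choose powers of two $e_i\in(\nu_i/8,\nu_i/4]$. Then $\sum e_i^k\le2^{-k}$. Placing the largest first, we can pack dyadic cubes of sides $e_i$ into $\frac12F$. For $k=1$ we instead place the intervals consecutively, in the order of the $F_i$. Let $J_i$ be concentric with the $i$-th cube and of side $\ell_i=e_i/4$.

There is a diffeomorphism $H:\frac12F\to F$ that is the dilation by $2$ near the boundary and maps each $2J_i$ homothetically onto $\frac12F_i$. For $k=1$ this is clear. For $k\ge2$, shrink the cubes, move them to their destinations without collisions, expand them, and extend the isotopy. Only finitely many configurations occur, so $\operatorname{Lip}H\le C(N,B)$.

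Define $\Lambda:F\to F$ coordinatewise as follows. In each interval $[i/B,(i+1)/B]$, stretch the middle quarter onto the whole interval and send the rest to the nearer endpoint. This map is face-preserving and $4$-Lipschitz. Set $\Psi=\Lambda\circ H$ on $\frac12F$. With $o$ the center of $F$, set

$$\Psi(o+t(y-o))=(2t-1)\psi(y)+(2-2t)\Lambda(y)\qquad(y\in\partial F,\ \tfrac12\le t\le1).$$

This point lies in $\partial F$, because $\psi(y)$ and $\Lambda(y)$ lie in every face containing $y$. Both properties follow. $\square$

Let $L_*=L_*(N,B)\geq 1$ bound the Lipschitz constants obtained by applying Lemma 3.1 successively in dimensions $1,\dots,j$. Put $C_1=64BL_*$. Define the *size* of a face of dimension $k\le j$ and level $m$ by $S_F=1$ if $F$ is good, and by

$$S_F=\max\Big\{32\Big(\sum_{F'}S_{F'}^k\Big)^{1/k},\ C_1\max_GS_G\Big\}\tag{3.3}$$

if $F$ is bad. Here $F'$ runs over the $k$-faces and $G$ over the $(k-1)$-faces of level $m+1$ in $F$. The recursion terminates, since faces of high level in $F$ are good.

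Define a face-preserving map $\Psi_m:X^j_m\to X^j_m$ by induction on the dimension. On good faces it is the identity. On bad faces it is given by Lemma 3.1, rescaled, with the numbers $S_{F'}$. The sequence $\bar v\circ\Psi_i\circ\dots\circ\Psi_m$ is eventually constant on each face. Its limit $g_m:X^j_m\to K$ equals $\bar v$ on good faces and satisfies

$$g_m=g_{m+1}\circ\Psi_m\quad\text{on }X^j_m.\tag{3.4}$$

**Lemma 3.2.** *Let $F$ have level $m$ and dimension $k\le j$. If $x,y\in F$ and $|x-y|\le r_m/S_F$, then $|g_m(x)-g_m(y)|\le2^k\varepsilon$.*

*Proof.* This is clear for good faces. For bad faces we use (3.4) and descending induction on the level. If one of $x,y$ lies in some $J_i$, then both lie in $2J_i$, because $S_F\ge64B$. Their images under $\Psi_m$ lie in $F_i$, at distance at most $r_m/(B\ell_iS_F)\le r_{m+1}/S_{F_i}$, and the induction hypothesis applies.

Otherwise the images lie in $(k-1)$-faces of level $m+1$, at distance less than $r_{m+1}/\max_GS_G$. Property (P) then gives the bound $2\cdot2^{k-1}\varepsilon$. $\square$

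For $x\in U$ let $[x]_m=r_m\lfloor x/r_m\rfloor$ and $Q_m(x)=[x]_m+[0,r_m]^N$. For such a cube $Q$, consider the faces of $X^j_{m+1}$ contained in $11Q$. Let $S_Q$ be their largest size. Call $Q$ *rough* if $\bar v$ oscillates by more than $\varepsilon/(m+1)^2$ on one of them. Let $\mathcal Q_m$ be the set of rough cubes of level $m$.

**Lemma 3.3.** *There is a $z$ such that, for all $m\ge0$,*

$$\sum_{Q\in\mathcal Q_m}|Q|\,S_Q^q\le Cr_m^q,\qquad\int_U|v^z(x)-v^z([x]_m)|^p\,dx\le Cr_m^q.\tag{3.5}$$

*Proof.* Put $T_F=S_F\mathbf 1_{\{F\text{ bad}\}}$. We show by induction on $k=\dim F$ that $\|T_F\|_{L^q(dz)}\le Cr_m^{a/q}$ for faces of level $m$. For $k=0$ we have $T_F=0$. For $k\ge1$, (3.3) and $S\le1+T$ give

$$T_F\le32\Big(\sum_{F'}T_{F'}^k\Big)^{1/k}+Y_F,\qquad Y_F:=C_1\sum_GT_G+(32B+C_1)\mathbf 1_{\{F\text{ bad}\}}.$$

By (3.2) and the induction hypothesis, $\|Y_F\|_q\le Cr_m^{a/q}$. Iterate the inequality, using Minkowski's inequality, until all faces are good. This yields

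$$T_F\le\sum_{i\ge0}32^i\Big(\sum_{F''}Y_{F''}^k\Big)^{1/k},$$

where $F''$ runs over the $B^{ik}$ faces of dimension $k$ and level $m+i$ in $F$. Since $q\ge k$, the triangle inequality in $L^{q/k}$ and (3.1) give

$$\|T_F\|_q\le C\sum_{i\ge0}(32B)^ir_{m+i}^{a/q}\le Cr_m^{a/q}.$$

By (3.2), a cube of level $m$ is rough with probability at most $C(m+1)^{2p}r_m^a$. Together with (2.2), this shows that both left-hand sides in (3.5) have expectation at most $C(m+1)^{2p}r_m^a$. Multiply by $r_m^{-q}$ and sum over $m$. The sum has expectation at most $C$, because $q<a$. $\square$

We fix this $z$.

### 3.3. Paths through the skeleta

Fix a non-increasing sequence $k_m\in\{j,j+1\}$. For now the value $j+1$ is allowed only if $\pi_j(K)=0$. We extend $g_m$ to $X_m^{k_m}$ and give each of its faces a weight $W_F\ge1$.

- If $\dim F\le j$, put $W_F=S_F$.
- If $\dim F=j+1$ and all facets of $F$ are good, put $W_F=1$. In the interior of $F$, let $g_m$ equal its value at one vertex.
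- Otherwise let $S$ be the largest size of a facet. By (P) and Lemmas 3.2 and 2.5, $g_m|_{\partial F}$ is within $C_*\varepsilon$ of a $CS/r_m$-Lipschitz map into $K$. This map has a $C\operatorname{Fill}(CS)/r_m$-Lipschitz extension to $F$, which we take as $g_m$ in the interior. Put $W_F=C(1+\operatorname{Fill}(CS))$ with $C$ large.

The map $g_m$ may have small jumps, but in all cases

$$|g_m(x)-g_m(y)|\le C_*\varepsilon\qquad\text{if }x,y\in F,\ |x-y|\le r_m/W_F.\tag{3.6}$$

For a cube $Q$ of level $m$, let $W_Q$ be the largest weight of a face of $X_{m+1}^{k_{m+1}}$ in $11Q$. Then $W_Q=1$ if $Q$ is not rough, and $W_Q=S_Q$ if $k_{m+1}=j$. In general,

$$W_Q\le C\big(S_Q+\operatorname{Fill}(CS_Q)\big).\tag{3.7}$$

Let $Z_m=r_m(\mathbb Z+\frac12)$, and let $D_m$ be the set of points with at least $k_m$ coordinates in $Z_m$. Put

$$\eta_m(x)=\min\{\operatorname{dist}(x,D_m),\,r_m/4\}.$$

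Since $B$ is odd, $Z_m\subset Z_{m+1}$. Hence $D_m\subset D_{m+1}$ and $\eta_{m+1}\le\eta_m$. At most $k_m-1$ coordinates of $x$ have distance less than $\eta_m(x)$ from $Z_m$.

For $0<\eta\le r_m/4$, define a continuous rounding function $\operatorname{rd}_m(\xi,\eta)$. It is the point of $r_m\mathbb Z$ nearest to $\xi$ if $\operatorname{dist}(\xi,Z_m)\ge\eta$. It is $\zeta+r_m(\xi-\zeta)/(2\eta)$ if $|\xi-\zeta|\le\eta$ with $\zeta\in Z_m$. Both partial derivatives are bounded by $r_m/(2\eta)$. Applying it to each coordinate, we obtain

$$P_m(x):=\operatorname{rd}_m(x,\eta_m(x))\in X_m^{k_m-1}\subset X^j_m\qquad(x\notin D_m).$$

For $x\notin D_{m+1}$, let $\Gamma_m(x,\cdot):[0,1]\to\mathbb R^N$ be the following polygonal path, with equal time on its $N+2$ segments:

1. go from $\Psi_m(P_m(x))$ to $P_m(x)$;
2. go to $\operatorname{rd}_m(x,\eta_{m+1}(x))$;
3. change the coordinates, one at a time, to those of $P_{m+1}(x)$.

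The first two segments lie in $X_m^{k_m-1}\subset X^j_{m+1}$. In step 3, all but at most $k_{m+1}-1$ coordinates start and end in $r_{m+1}\mathbb Z$, and only one coordinate moves at a time. So the whole path lies in $X_{m+1}^{k_{m+1}}$. It also stays in every level $m$ cube containing $x$. The derivative bounds give

$$|\Gamma_m(x,t)-\Gamma_m(y,t')|\le Cr_m\Big(\frac{|x-y|}{\eta_{m+1}(x)}+|t-t'|\Big)\quad\text{if }|x-y|\le\tfrac12\eta_{m+1}(x).\tag{3.8}$$

Define

$$V(x,m+t)=g_{m+1}(\Gamma_m(x,t))\qquad(x\notin D_{m+1},\ 0\le t\le1).$$

By (3.4), the two definitions at an integer time $m$ agree: both give $g_m(P_m(x))$. Since $B\ge9$, we have $P_0=0$ on $U$. We may therefore put $V(x,0)=g_0(0)$ for all $x\in U$.

### 3.4. Stopping the paths

Let $\lambda\ge1$, and choose $n$ with $r_n\le1/\lambda<r_{n-1}$. For $0\le m<n$ put

$$\mu_m(x)=\max\Big\{\frac1\lambda,\ \sup_F\Big[\min\Big\{\frac{W_F}\lambda,r_m\Big\}-\big(\operatorname{dist}(x,F)-2r_m\big)_+\Big]\Big\},$$

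where $F$ runs over the faces of $X_{m+1}^{k_{m+1}}$. This function is $1$-Lipschitz, and $1/\lambda\le\mu_m\le r_m$. Only faces within $3r_m$ of $x$ affect its value. Starting with $E_{-1}=\emptyset$, define on $\mathbb R^N$

$$\chi_m(x)=\min\Big\{1,\Big(\frac{\operatorname{dist}(x,E_{m-1}\cup D_{m+1})}{\mu_m(x)}-1\Big)_+\Big\},\qquad E_m=\{\chi_m<1\}.$$

The sets $E_m$ increase. Also $E_{n-1}=\mathbb R^N$, since $\operatorname{dist}(\cdot,D_n)\le r_n/2$. Finally put

$$h=\sum_{m<n}\chi_m,\qquad w_0(x)=V(x,h(x))\quad(x\in U).$$

This is well defined, because $\chi_m(x)>0$ implies $x\notin D_{m+1}$ and $\chi_i(x)=1$ for all $i<m$.

**Lemma 3.4.** *If $x,y\in U$ and $|x-y|\le c/\lambda$, then $|w_0(x)-w_0(y)|\le C_*\varepsilon$.*

*Proof.* If $h(x)=h(y)=0$, the two values agree. Otherwise let $m$ be the largest index with $\chi_m(x)>0$ or $\chi_m(y)>0$; say $\chi_m(x)>0$. Then

$$\frac1\lambda\le\mu_m(x)<\operatorname{dist}(x,E_{m-1}\cup D_{m+1})\le\frac{r_{m+1}}2.$$

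Thus $y\notin E_{m-1}\cup D_{m+1}$, and $h=m+\chi_m$ at both points. Moreover $\eta_{m+1}(x)\ge\mu_m(x)/2$ and $|\chi_m(x)-\chi_m(y)|\le6|x-y|/\mu_m(x)$.

The points $\xi=\Gamma_m(x,\chi_m(x))$ and $\xi'=\Gamma_m(y,\chi_m(y))$ lie in faces $F,F'$ within $2r_m$ of $x$. Since $\mu_m(x)<r_m$, the definition of $\mu_m$ gives $W_F,W_{F'}\le\lambda\mu_m(x)$. By (3.8),

$$|\xi-\xi'|\le C\lambda|x-y|\,\frac{r_{m+1}}{\max\{W_F,W_{F'}\}}.\tag{3.9}$$

For small $c$, the claim follows from (P) and (3.6). $\square$

**Lemma 3.5.** *Let $Y$ be the set of $x\in U$ such that, for some $m<n$, $x\in E_m$ and $Q_m(x)$ is rough. Then $|\{|w_0-v^z|>C_*\varepsilon\}|\le|Y|+C\lambda^{-q}$, and*

$$|Y|\le C\sum_{m\geq 0}\ \sum_{Q\in\mathcal Q_m}|Q|\min\Big\{1,\frac{(m+1)^2W_Q}{\lambda r_m}\Big\}^{k_{m+1}}.\tag{3.10}$$

*Proof.* Let $x\notin Y\cup D_n$, and let $m$ be the first index with $x\in E_m$. Then $w_0(x)$ is a value of $g_{m+1}$ in $Q_m(x)$. None of the cubes $Q_i(x)$ with $m\le i<n$ is rough. Hence

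$$|w_0(x)-v^z([x]_m)|\le C_*\varepsilon,\qquad|v^z([x]_i)-v^z([x]_{i+1})|\le\frac{NB\varepsilon}{(i+1)^2}\quad(m\le i<n).$$

By (3.5), $|v^z([x]_n)-v^z(x)|\le\varepsilon$ outside a set of measure $C\lambda^{-q}$. This proves the first claim.

Now let $x\in E_m$ with $Q_m(x)$ rough. Put $y_m=x$. Given $y_i\in E_i$, choose $y_{i-1}\in E_{i-1}\cup D_{i+1}$ with $|y_i-y_{i-1}|<2\mu_i(y_i)$. Stop as soon as $y_{i-1}\in D_{i+1}$, say at $i=i_0\ge0$. We have $|x-y_i|\le2\sum_{i'>i}r_{i'}\le r_i$, so $\mu_i(y_i)\le W_{Q_i(x)}/\lambda$.

Let $i^*$ maximize $(i+1)^2W_{Q_i(x)}$ over $i_0\le i\le m$, and put $Q=Q_{i^*}(x)$. This cube is rough: either $i^*=m$, or $W_Q>1$. Since $D_{i_0+1}\subset D_{i^*+1}$,

$$\operatorname{dist}(x,D_{i^*+1})\le\frac2\lambda\sum_{i=i_0}^mW_{Q_i(x)}\le\frac{4(i^*+1)^2W_Q}{\lambda}.$$

In a cube of level $i$, the points within distance $t$ of $D_{i+1}$ occupy a fraction at most $C\min\{1,t/r_i\}^{k_{i+1}}$. This proves (3.10). $\square$

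We now fix $\varepsilon$ so small that all the above multiples $C_*\varepsilon$, multiplied by $1+2\operatorname{Lip}\Pi$, are below $\iota/4$.

**Proposition 3.6.** *Let $v\in\mathcal A$ and $\lambda\ge1$. In each of the following cases there is a $C\lambda$-Lipschitz map $w_1:\Omega\to K$ such that $e_1=|\{|w_1-v|>\iota/2\}|$ satisfies the stated bound.*

1. *For every $K$: $e_1\le C\lambda^{-j}$.*
2. *If $\beta<\beta'<\infty$: $e_1\le C\lambda^{-q/\beta'}$.*
3. *If $\pi_j(K)=0$ and $0<r\le1$, with $C$ independent of $r$:*
$$e_1\le C\lambda^{-q}+Cr^{(q-j)/2}\lambda^{-j}+C\Big(\frac{r^{-N}+\operatorname{Fill}(Cr^{-N})}{r^2\lambda}\Big)^{j+1}.$$

*Proof.* Apply Lemma 2.5 to $w_0$, using Lemma 3.4, and translate back by $z$. It remains to estimate (3.10) by means of (3.5).

1. Take $k_m\equiv j$. The sum is at most $C\lambda^{-j}\sum_m(m+1)^{2j}r_m^{q-j}\le C\lambda^{-j}$.

2. Take $k_m\equiv j+1$. By (3.7), $W_Q\le CS_Q^{\beta'}$. Since $\min\{1,t\}^{j+1}\le t^{q/\beta'}$, the sum is at most $C\lambda^{-q/\beta'}\sum_m(m+1)^{2q}r_m^{q-q/\beta'}$. This series converges, as $\beta'>1$.

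3. We may assume $r=r_{m_*}$. Take $k_m=j+1$ for $m\le m_*$, and $k_m=j$ afterwards. As in case 1, the terms with $m\ge m_*$ contribute at most $C\lambda^{-j}r^{(q-j)/2}$. For $m<m_*$, (3.5) gives $S_Q\le Cr^{-N}$. The last term now follows from (3.7) and $\sum_{m<m_*}((m+1)^2/r_m)^{j+1}\le Cr^{-2(j+1)}$. $\square$

If the regularizer tolerates singularities of codimension $j+1$, no filling is needed.

**Proposition 3.7.** *Let $b<j+1$ and $\theta<a$. For $v\in\mathcal A$ and $\lambda\ge1$ there is $w:\Omega\to K$ with $[\![w,v]\!]^p+\lambda^{-b}\mathcal R(w)\le C\lambda^{-\theta}$.*

*Proof.* Choose $q>\theta$ and $k_m\equiv j+1$, without any assumption on $\pi_j(K)$. We change the construction only on the $(j+1)$-faces $F$ that have a bad facet. On such a face, let $W_F$ be the largest size of a facet. Extend $g_m|_{\partial F}$ constantly along the rays from a center $c_F\in\frac12F$, with an arbitrary value at $c_F$. The maps $\Gamma_m$ and $h$ do not depend on the centers. Lemma 3.5 remains valid, and now $W_Q=S_Q$. The computation in case 2 above, with $\beta'$ close to $1$, gives $|Y|\le C\lambda^{-\theta}$.

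Suppose $m<h(x)<m+1$ and $\xi=\Gamma_m(x,\chi_m(x))$ lies in the interior of a changed face $F$. Then put $\kappa(x)=|\xi-c_F|/r_{m+1}$. In all other cases put $\kappa(x)=1$. We have $\{\kappa<1\}\subset Y$. If the centers are uniformly distributed, then $\mathbb E\,\kappa(x)^{-b}\le C$, because $b<j+1$. So we can choose them with

$$\int_{\{\kappa<1\}}\kappa^{-b}\le C\lambda^{-\theta}.$$

Let $\kappa(x)>0$ and $|x-y|\le c\kappa(x)/\lambda$. Let $\xi,\xi'$ be the corresponding points in (3.9). A point of $X^{j+1}_{m+1}$ outside the interior of a $(j+1)$-face $F$ has distance at least $r_{m+1}/4$ from $\frac12F$. Hence $\xi$ has distance at least $\kappa(x)r_{m+1}/4$ from all centers. By (3.9), the point $\xi'$ and the intermediate point from (P) have distance at least $\kappa(x)r_{m+1}/8$ from them.

On such points the radial projections are $C/\kappa(x)$-Lipschitz. So (3.9), (P), Lemma 3.2 and, on unchanged faces, (3.6) again give $|w_0(x)-w_0(y)|\le C_*\varepsilon$. Apply Lemma 2.5 on $\{\kappa>0\}$ with $\sigma=c\kappa/\lambda$, and then Lemma 2.6. $\square$

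## 4. Approximation and Convergence Rates

We first construct test functions for the lower bounds. In this section the origin is the center of $\Omega$.

**Lemma 4.1.** *For every small $t>0$ there is $v\in\mathcal A$ such that $[\![w,v]\!]^p+t^b\mathcal R(w)\ge ct^a$ for all $w$, and $[\![w,v]\!]^p\ge ct^a$ whenever $\operatorname{Lip}w\le c/t$.*

*Proof.* Take a Lipschitz curve $f:[0,1]\to K$ with distinct endpoints, and a smooth cutoff $\psi$ equal to $1$ on the unit ball. Put

$$v(x)=f\big(\psi(x/\sigma)\sin^2(\pi x_1/t)\big),\qquad\sigma^N=c_0t^a.$$

Then $t/\sigma\to0$ as $t\to0$. By (2.1), $v\in\mathcal A$ if $c_0$ is small. We have

$$c\sigma^N\le t^{-N}\int_{\mathbb B(0,\sigma/2)}\int_{\mathbb B(x,t)}d^p(v(x),v(y))\,dy\,dx.$$

By the triangle inequality, the right-hand side is at most $C[\![w,v]\!]^p+Ct^b\mathcal R(w)$. It is also at most $C[\![w,v]\!]^p+C\sigma^N(t\operatorname{Lip}w)^p$. $\square$

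Write $x=(x',x'')\in\mathbb R^{j+1}\times\mathbb R^{N-j-1}$. Take $\Phi_0\in C_c^\infty(\mathbb R^N,\mathbb R^{j+1})$ with $\Phi_0(x)=x'$ for $|x|\le5$, and a regular value $\zeta$ with $0<|\zeta|<1$. The map $\Phi(x)=\Phi_0(x'+\zeta,x'')-\zeta$ equals $x'$ for $|x|\le4$. It is a nonzero constant outside a ball, and $0$ is a regular value. Hence $\nabla(\Phi/|\Phi|)\in L^a(\mathbb R^N)$.

For $L\ge1$ and an $L$-Lipschitz map $g:\mathbb S^j\to K$, put

$$v_g(x)=g\Big(\frac{\Phi(x/\sigma)}{|\Phi(x/\sigma)|}\Big),\qquad\sigma=c_0L^{-a/(N-a)}.\tag{4.1}$$

Then $\int|\nabla v_g|^a\le CL^a\sigma^{N-a}$, so $v_g\in\mathcal A$ for a small fixed $c_0\le 1/8$. The next lemma uses the familiar principle behind minimal connections [BCL]: removing a defect changes the map on every sphere around it.

**Lemma 4.2.** *There is $c>0$ such that the following holds for $0<t\le c\sigma/L$ and $w:\Omega\to K$.*

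1. *If $\operatorname{Lip}w\le1/t$ and $[\![w,v_g]\!]^p\le c\sigma^{N-j}t^j$, then $g$ has a $C\sigma/t$-Lipschitz extension to the ball.*
2. *If $b\ge j+1$ and $[\![w,v_g]\!]^p+t^b\mathcal R(w)\le c\sigma^{N-j}t^j$, then $g$ is null-homotopic. If moreover $b>j+1$, it has an extension with Lipschitz constant at most $Ct^{-(b-j)/(b-j-1)}$.*

*Proof.* Choose $\tau\in[\sigma,2\sigma]$ and $y\in\mathbb R^{N-j-1}$ with $|y|\le\sigma$ uniformly at random. Consider the disc $\Delta=\{|x'|\le\tau,\ x''=y\}$. On $\partial\Delta$ the map $v_g$ is a rescaled copy of $g$. A ball of radius $r$ meets $\partial\Delta$ with probability at most $C(r/\sigma)^{N-j}$. It meets $\Delta$ with probability at most $C(r/\sigma)^{N-j-1}$.

1. Let $x$ lie on one of these spheres, with $|w(x)-v_g(x)|>\iota$. The Lipschitz bounds for $w$ and $v_g$ near $x$ give

$$\int_{\mathbb B(x,t)}|w-v_g|^p\ge t^N/C.\tag{4.2}$$

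So all such points are covered by at most $Ct^{-N}[\![w,v_g]\!]^p$ balls of radius $2t$. For small $c$, the sphere $\partial\Delta$ meets them with probability at most $1/4$. Choose a disc whose boundary misses them. Then $w|_\Delta$, followed by the projected linear homotopy from $w$ to $v_g$ on $\partial\Delta$, gives the extension.

2. Let $w_r$ be the mollification of $w$ with a smooth kernel supported in $\mathbb B(0,r)$. It is locally $C/r$-Lipschitz in $(x,r)$. Put $t_i=2^{-i}t$. Call $x\in\mathbb B(0,3\sigma)$ *$i$-exceptional* if the mean of $|w(\xi)-w(\xi')|^p$ over $\mathbb B(x,t_i)^2$ exceeds a fixed small constant. At the other points, $\operatorname{dist}(w_r(x),K)\le\iota$ for $t_{i+1}\le r\le t_i$.

Let $\mathcal R_i$ be the part of $\mathcal R(w)$ coming from pairs at distance less than $2t_i$, so that $\mathcal R_i\to0$. The $i$-exceptional points are covered by at most $Ct_i^{b-N}\mathcal R_i$ balls of radius $2t_i$. Each of the following events therefore has probability at most $1/4$.

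- *$\partial\Delta$ contains an $i$-exceptional point for some $i\ge0$.* The probability is at most $C\sigma^{j-N}t^{b-j}\mathcal R(w)$.
- *$|w_t-v_g|>\iota$ somewhere on $\partial\Delta$.* At such a point (4.2) holds, because $v_g$ varies by at most $\iota/2$ on $\mathbb B(x,t)$. Argue as in part 1.
- *$\Delta$ contains an $I$-exceptional point, for one fixed large $I$.* The probability is at most $C\sigma^{j+1-N}t_I^{b-j-1}\mathcal R_I$, which tends to $0$. If $b>j+1$, it suffices to take the first $I$ with $t_I\le t^{(b-j)/(b-j-1)}$.

Choose a disc that avoids all three events. Use $\Pi(w_{t_I})$ on $\Delta$. Continue on $\partial\Delta$ with $\Pi(w_r)$ for $t_I\le r\le t$, and then with the projected linear homotopy from $w_t$ to $v_g$. This extends $g$ with Lipschitz constant at most $C/t_I$. $\square$

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $\lambda\ge1$.*

1. *$c\lambda^{-a}\le\mathcal E(\lambda)\le C\lambda^{-j}$.*
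2. *If $\pi_j(K)\ne0$, then $\mathcal E(\lambda)\ge c\lambda^{-j}$. If $\pi_j(K)=0$, then $\mathcal E(\lambda)=o(\lambda^{-j})$.*
3. *With the convention $1/\infty=0$,*
$$\boxed{\ \max\Big\{\frac a\beta,\ j+\frac{a-j}{8N^2\beta}\Big\}\le\gamma\le\min\Big\{a,\ j+\frac{a(N-j)}{a+(N-a)\beta}\Big\}.\ }$$
*In particular, $\gamma>j$ if and only if $\beta<\infty$, and $\gamma=a$ if $\beta=1$.*

*Proof.* By Lemma 2.6, each bound of Proposition 3.6 also bounds $\mathcal E(C\lambda)$, up to a constant factor.

1. Combine Proposition 3.6(1) with Lemma 4.1.

2. If $\pi_j(K)\ne0$, fix a Lipschitz map $g$ that is not null-homotopic. Lemma 4.2(1) with $t=1/\lambda$ gives the bound for large $\lambda$, and $\mathcal E$ is non-increasing. If $\pi_j(K)=0$, Proposition 3.6(3) gives $\limsup_{\lambda\to\infty}\lambda^j\mathcal E(\lambda)\le Cr^{(q-j)/2}$ for every $r\in(0,1]$.

3. For $\beta=\infty$ the lower bound is part 1. Otherwise let $\beta'>\beta$. Proposition 3.6(2) gives $\gamma\ge q/\beta'$. The last term in Proposition 3.6(3) is at most $C\lambda^{-j-1}r^{-2N^2\beta'}$. Taking $r=\lambda^{-1/(4N^2\beta')}$ gives $\gamma\ge j+(q-j)/(8N^2\beta')$. Now let $q\to a$ and $\beta'\to\beta$.

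For the upper bound, $\gamma\le a$ by part 1. Let $j<\theta<\gamma$, and let $g$ be $L$-Lipschitz. Since $\mathcal E(1/t)\le Ct^\theta$, Lemma 4.2(1) applies with

$$t=c\min\{\sigma/L,\ \sigma^{(N-j)/(\theta-j)}\}.$$

By (4.1), this gives $\operatorname{Fill}(L)\le CL^\omega$ with

$$\omega=\frac{a(N-\theta)}{(N-a)(\theta-j)}>1.$$

So $\beta\le\omega$. Solve for $\theta$ and let $\theta\to\gamma$. $\square$

**Corollary 4.4 (Lipschitz truncation).** *Under Assumption 2.1, Theorem 4.3 remains true if $\mathcal E(\lambda)$ is replaced, also in the definition of $\gamma$, by*

$$\sup_{v\in W^{1,a}(\Omega,K),\ \|\nabla v\|_a^a\le A}\ \ \inf_{w:\Omega\to K,\ \operatorname{Lip}w\le\lambda}|\{w\ne v\}|.$$

*Proof.* For small $c_0$ all test functions above satisfy $\|\nabla v\|_a^a\le A$. Since $[\![w,v]\!]^p\le C|\{w\ne v\}|$, the lower bounds persist.

For the upper bounds, Proposition 3.6 applies by (2.1). The classical truncation lemma [AF] gives a $\lambda$-Lipschitz $u:\Omega\to\mathbb R^M$ with $|\{u\ne v\}|\le C\lambda^{-a}\|\nabla v\|_a^a$. Use this $u$ in (2.4). Then $w=v$ wherever $u=v$ and $|w_1-v|\le\iota$. $\square$

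We return to (1.1). Minimizers $w_\alpha^\delta\in W^{s,p}(\Omega,K)$ exist by [CMS, Theorem 3.6 and Example 3.7].

**Definition 4.5.** A number $\theta>0$ is a *rate* if there is $C$ such that

$$[\![w^\delta_\alpha,w^\dagger]\!]^p\le C\big(\delta^p+\alpha^{\theta/(sp)}\big)$$

for all $w^\dagger\in\mathcal A$, $\delta\ge0$, $\alpha\in(0,1]$, all $v^\delta:\Omega\to K$ with $[\![v^\delta,w^\dagger]\!]\le\delta$, and all minimizers $w_\alpha^\delta$.

**Theorem 4.6.** *Let Assumption 2.1 hold, with $0<s<1$ and $sp>a$.*

1. *The number $j$ is a rate, and so is every positive $\theta<\gamma$. No $\theta>a$ is a rate.*
2. *If $sp<j+1$, every positive $\theta<a$ is a rate.*
3. *If $sp\ge j+1$ and $\pi_j(K)\ne0$, there is $w^\dagger\in\mathcal A$ such that all minimizers for exact data satisfy*
$$c\,\alpha^{j/(sp)}\le[\![w_\alpha^0,w^\dagger]\!]^p\le C\alpha^{j/(sp)}\qquad(0<\alpha\le1).$$
4. *If $sp>j+1$, a rate $\theta>j$ exists if and only if $\beta<\infty$.*

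*Proof.* Let $\mathcal V(\alpha)=\sup_{v\in\mathcal A}\min_w\mathcal F^v_\alpha(w)$. Minimality and the triangle inequality give

$$[\![w^\delta_\alpha,w^\dagger]\!]^p+\alpha\mathcal R(w^\delta_\alpha)\le C\big(\delta^p+\mathcal V(\alpha)\big).\tag{4.3}$$

Conversely, let $\theta<b$ be a rate. Testing $\mathcal F^{w^\dagger}_{\alpha/2}$ with $w^0_\alpha$ gives $\mathcal V(\alpha/2)\le\frac12\mathcal V(\alpha)+C\alpha^{\theta/b}$. By iteration,

$$\mathcal V(\alpha)\le C\alpha^{\theta/b}\qquad(0<\alpha\le1).\tag{4.4}$$

1. Apply Lemma 2.6 to a nearly best $\lambda$-Lipschitz approximation. Chebyshev's inequality and $\lambda^{-a}\le C\mathcal E(\lambda)$ give $\mathcal V(\lambda^{-b})\le C\mathcal E(\lambda)$. The positive statements follow from (4.3) and Theorem 4.3. A rate above $a$ would give one in $(a,b)$, and then (4.4) would contradict Lemma 4.1.

2. Combine Proposition 3.7 with (4.3).

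3. Take $w^\dagger=v_g$ with $g$ not null-homotopic. By (4.3), $\mathcal R(w_\alpha^0)\le C\alpha^{j/b-1}$. For small $\tau$, Lemma 4.2(2) with $t=\tau\alpha^{1/b}$ gives
$$[\![w_\alpha^0,w^\dagger]\!]^p\ge(c\tau^j-C\tau^b)\,\alpha^{j/b}.$$
The coefficient is positive for small $\tau$, since $b>j$.

4. If $\beta<\infty$, use part 1 and Theorem 4.3. Conversely, let $\theta\in(j,a)$ be a rate, and let $g$ be $L$-Lipschitz. Take $t$ as in the proof of Theorem 4.3(3). By (4.4) with $\alpha=t^b$, Lemma 4.2(2) applies. Since $1/t$ is polynomially bounded in $L$, so is $\operatorname{Fill}(L)$. $\square$

**Remark 4.7.** For intensity data, the choice $\alpha\sim\delta^{pb/a}$ gives error $O(\delta)$. In the situation of part 3, the same choice has worst-case error of order $\delta^{j/a}$. To guarantee $O(\delta)$, one must take $\alpha=O(\delta^{pb/j})$.

## 5. Discussion of the Results and Open Questions

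**5.1. Relation to a conjecture on Sobolev semi-norms.** It is conjectured in [CMS, Section 5.2] that, for $a<p$, the integrals

$$\int_{\Omega\times\Omega}\frac{|w(x)-w(y)|^p}{|x-y|^a}\,t^{-N}\rho\Big(\frac{x-y}t\Big)\,d(x,y)$$

converge to a multiple of $|w|^p_{W^{a/p,p}}$ as $t\to0$. They tend to zero for Lipschitz $w$, so the multiple cannot be positive. Their supremum over $t$ is instead comparable to $\mathcal N(w)$; compare [Bra]. These integrals therefore describe exactly the smoothness class used here.

**5.2. Open questions.** For $1<\beta<\infty$, Theorem 4.3 determines $\gamma-j$ only up to a factor depending on $N$ and $a$. We do not know whether $\gamma=a$ forces $\beta=1$. When $\gamma=a$, we have not shown that the exponent $a$ itself is attained. Integer values of $a$, and forward operators other than the identity, are not treated.

## 6. Examples

We use two results on quantitative null-homotopy. Let $f$ be a null-homotopic $L$-Lipschitz map from a fixed finite complex into a space $Y$, with $L\ge2$.

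- If $Y$ is a simply connected finite complex, then $f$ has a $CL^2$-Lipschitz null-homotopy [Man, Theorem A(ii)].
- If $Y$ is a formal, simply connected, compact Riemannian $n$-manifold, then $f$ has a $CL(\log L)^{n-2}$-Lipschitz null-homotopy [BGM, Theorem B].

If $\pi_j(K)=0$, every map $\mathbb S^j\to K$ lifts to a null-homotopic map into the universal cover.

**Example 6.1 (Finite fundamental group).** Let $K$ be a closed manifold with finite fundamental group. If $\pi_j(K)=0$, the first result gives $\beta\le2$. Hence $\gamma>j$ if and only if $\pi_j(K)=0$.

**Example 6.2 (Symmetric spaces).** Let $K$ be a compact symmetric space, or a quotient of one by a finite group acting freely and isometrically. Its universal cover is $\mathbb R^n\times Y$, with $Y$ compact, simply connected and symmetric. Such a $Y$ is formal, since products of its harmonic forms are harmonic. If $\pi_j(K)=0$, filling each factor separately gives $\beta=1$. Therefore

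$$\gamma=a\ \text{ if }\pi_j(K)=0,\qquad\gamma=j\ \text{ if }\pi_j(K)\ne0.$$

For the usual targets in imaging, and $a<N$, the exponent $\gamma$ is:

| $K$ | $1<a<2$ | $2<a<3$ | $3<a<4$ |
|---|---|---|---|
| $\mathbb S^1$ | $1$ | $a$ | $a$ |
| $\mathbb S^2$ | $a$ | $2$ | $3$ |
| $\mathbb{RP}^2$ | $1$ | $2$ | $3$ |
| $SO(3)$ | $1$ | $a$ | $3$ |

**Example 6.3 ($\mathbb S^1$-valued images).** Let $N=2$ and $K=\mathbb S^1$. The computations in [CMS] use a lifting $w=e^{iu}$ with $u\in W^{s,p}$. Every $w\in W^{s,p}$ has such a lifting exactly when $sp<1$ or $sp\ge2$ [BBM1]. For $sp>a$, Theorem 4.6 shows that the topological loss occurs precisely in the range $sp\ge2$, where liftings always exist.

**Example 6.4 (Loss without a homotopy obstruction).** For every $j\ge2$ there is a closed aspherical manifold with $\gamma=j$. We use the known exponential filling growth of higher Sol groups [Gro1] and include the argument. Let

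$$G=\mathbb R^{j+1}\rtimes\Big\{t\in\mathbb R^{j+1}:\sum_it_i=0\Big\},\qquad ds^2=\sum_ie^{-2t_i}dx_i^2+|dt|^2,$$

where $t$ acts by $x_i\mapsto e^{t_i}x_i$. Take a totally real number field of degree $j+1$. By Dirichlet's unit theorem, its integers and the squares of its units form a cocompact lattice in $G$. The quotient $K$ is aspherical.

For $T\ge1$ and $y\in\partial[-1,1]^{j+1}$, put $\psi_i=(2|y_i|-1)_+$ and

$$x_i=e^T\max\{-1,\min\{2y_i,1\}\},\qquad t_i=T-(j+1)T\frac{\psi_i}{\sum_k\psi_k}.$$

Wherever $x_i$ varies, $t_i=T$. So this sphere is $CT$-Lipschitz. Its $x$-component has degree one onto the boundary of $[-e^T,e^T]^{j+1}$. The form $dx_1\wedge\dots\wedge dx_{j+1}$ has norm one on $G$, so every filling has Lipschitz constant at least $ce^T$. Fillings in $K$ lift to $G$, hence $\beta=\infty$ and $\gamma=j$.

Smooth maps into this target are dense in $W^{1,a}$. Nevertheless, its approximation exponent is the same as for targets with $\pi_j(K)\neq0$.

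**Conclusion.** Under Assumption 2.1, the Jackson inequality holds with exponent $\lfloor a\rfloor$ for every target. The group $\pi_{\lfloor a\rfloor}(K)$ decides whether this order is exact, and the growth of fillings decides whether the exponent can be raised. When the group is nontrivial, denoising with metric double integrals inherits the loss exactly when $sp\ge\lfloor a\rfloor+1$.
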